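# A Delay Analysis of Youngest-First Maximal Matching with Little or No Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N\times N$ crossbar switch scheduled by the greedy maximal matching that takes the youngest cells first, and we compare it with an output queued switch. Arrivals are Bernoulli and independent across inputs and time slots, with load at most $\lambda<1$ at each port. With no speedup and uniform traffic, the mean delay is at most $(1-\lambda)^{-2}$ for every $N$. Twice this bound holds for nonuniform traffic if every input-output rate is below a very small threshold that depends only on $\lambda$. With a rational speedup $s$, the mean delay exceeds that of output queueing by at most a constant depending only on $s$. This last bound holds for every $s>1$ under uniform traffic, and for every $s>\frac32+\frac1{2e}\approx1.684$ under arbitrary rates.

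## 1 Introduction

A crossbar switch moves fixed-size cells from $N$ inputs to $N$ outputs. In one time slot, each input receives at most one cell and each output emits at most one. Cells cross the switch in rounds, and the cells moved in a round must form a matching between inputs and outputs. An output queued switch moves every cell to its output on arrival. This gives the smallest possible backlog, but it may take $N$ rounds per slot. A combined input-output queued switch has buffers on both sides and performs $s$ rounds per slot, where $s$ is its *speedup*. The case $s=1$ is the input queued switch.

Maximum weight matching is stable at every load $\lambda<1$ without speedup [14], but it is costly to compute. Practical schedulers build maximal matchings greedily instead [2, 13], and their guarantees have rested on a speedup of at least 2. At speedup 2, every maximal matching policy is stable [6], and under uniform traffic its backlog is within a factor 5 of output queueing [18]. Cogill and Lall [5] lowered this factor, for large switches, to $10/3$ at speedup 3 and towards 2 as $s$ grows. Specially chosen matchings achieve the backlog of output queueing exactly at speedup 2 [4, 11]. Delay bounds at lower speedup, for restricted traffic, are studied in [8].

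Without speedup, maximal matchings are known to give backlog $O(N)$, and hence delay independent of $N$, when $\lambda<1/2$ [9, 15]. At higher loads, batching gives backlog $O(N\log N/(1-\lambda)^2)$ [16]. For uniform traffic, Xu and Zhong [20] and Ameen and Wang [1] reduced the exponent of $1/(1-\lambda)$, the latter to any number above 1, but a logarithmic factor in $N$ remains. The order $N/(1-\lambda)$ is attained when $1-\lambda$ is small enough in terms of $N$ [12, 19]. None of the bounds surveyed in [1], for any policy, is $O(N)$ at a fixed load above $1/2$.

The aim here is to show that one greedy maximal matching needs much less speedup than these results suggest, and often none. The policy takes the waiting cells from youngest to oldest. For independent Bernoulli arrivals we prove the following.

- With no speedup and uniform traffic, the backlog is at most $N\lambda/(1-\lambda)^2$ for all $N$ and all $\lambda<1$ (Theorem 5). At fixed load this is the optimal order in $N$. Its dependence on $1-\lambda$ is weaker than that in [1, 20].
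- Twice this bound holds for nonuniform traffic whose individual rates are sufficiently small in terms of $\lambda$ (Theorem 7).
- The mean delay is within an additive constant of output queueing for any rational $s>1$ under uniform traffic, and for any rational $s>\frac32+\frac1{2e}$ under arbitrary rates (Theorem 10). Under uniform traffic, the ratio studied in [5] therefore tends to 1 as $\lambda\to1$, uniformly in $N\ge2$.

All three results come from one inequality. Without speedup, it says that the mean delay from input $i$ to output $j$ is at most the reciprocal of the probability that both ports are idle. Its proof combines the last-visit argument behind Kac's recurrence theorem [10] with a classical property of last come-first served queues: a customer's delay depends only on later arrivals.

## 2 Preliminaries

### 2.1 Youngest-First Maximal Matchings

A cell arriving in slot $t$ receives the *stamp* $t+U$. The *offset* $U$ is uniform on $(0,1)$ and serves only to order the cells of one slot at random. In each round, the *youngest-first* policy goes through the cells waiting at the inputs in order of decreasing stamp. It transfers each cell whose input and output are both still unused in that round. The result is a maximal matching.

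The policy uses neither arrival rates nor queue lengths, and a round takes one pass through a list of the waiting cells. It also need not reorder cells. When it selects an input-output pair, the switch may send the oldest cell of that pair and discard the pair's largest stamp. This changes no queue length.

**Lemma 1.** *A cell is transferred in the first round, from its arrival slot on, in which no cell of larger stamp is transferred through its input or its output. This round does not change if cells of smaller stamp are added or deleted.*

*Proof.* The first statement restates the rule. For the second, fix a slot $t$ and apply the first statement inductively, in order of decreasing stamp, to the finitely many cells that have arrived by slot $t$. ∎

### 2.2 The Switch Model

Each input $i$ and slot $t$ has a *mark*, consisting of a destination and an independent offset. The destination is output $j$ with probability $\lambda_{ij}$. With the remaining probability it is empty and no cell arrives. Different marks are independent. We assume that
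$$\alpha_i=\sum_j\lambda_{ij}\le\lambda,\qquad \rho_j=\sum_i\lambda_{ij}\le\lambda,\qquad 0<\lambda<1 .$$
Traffic is *uniform* if $\lambda_{ij}=\lambda/N$ for all $i,j$. Let $A_j(t)$ be the number of cells that arrive for output $j$ in slot $t$.

The speedup is a rational number $s=p/q\ge1$ in lowest terms. Slot $t$ has $\lfloor st\rfloor-\lfloor s(t-1)\rfloor$ rounds, so the pattern has period $q$ and each period has $p$ rounds. In a slot, cells arrive, the rounds are performed, and then each nonempty output queue emits one cell.

Let $X_{ij}(t)$ count the cells at input $i$ destined for output $j$, and let $Y_j(t)$ count the cells in output queue $j$. Both are measured just after the arrivals of slot $t$. The switch is empty before slot 1, and its average backlog is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T E\Big[\sum_{i,j}X_{ij}(t)+\sum_jY_j(t)\Big].$$
Following Little's law, we call $J/\sum_j\rho_j$ the *mean delay*. For an output queued switch, the Pollaczek–Khinchine formula gives, as in [5],
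$$J_{OQ}=\sum_j\frac{E[A_j^2]+\rho_j-2\rho_j^2}{2(1-\rho_j)}. \tag{1}$$
Under uniform traffic this is
$$J_{OQ}=\frac{N\lambda\,\big(2-(1+1/N)\lambda\big)}{2(1-\lambda)}. \tag{2}$$

It is convenient to draw marks for all integer slots. By Lemma 1, a cell has the same transfer round (possibly none) in every switch started at or before its arrival. From now on, transfers refer to this two-sided system. The transfers in each round still form a matching, since any two of them occur together in a switch with a finite starting time. The actual switch makes exactly the transfers of the cells that arrive in slot 1 or later.

For $-\infty\le a\le t$, define the event
$$F_{ij}(a,t)=\left\{\begin{array}{l}\text{slot $t$ has a round in which no cell that arrived in slot $a$}\\ \text{or later is transferred through input $i$ or output $j$}\end{array}\right\}.$$
This event depends only on the marks of slots $a,\dots,t$, and
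$$F_{ij}(c,t)\subseteq F_{ij}(a,t)\qquad\text{for } c\le a\le t. \tag{3}$$
For finite $a\le t$, let $B_{ij}(a,t)$ be the event that none of $F_{ij}(a,a),\dots,F_{ij}(a,t-1)$ occurs. Put
$$\beta_{ij}(a,t)=P\big(B_{ij}(a,t)\big),\qquad \gamma_{ij}=\max_t P\big(F_{ij}(-\infty,t)\big).$$
The probabilities of these events are unchanged when time is shifted by $q$, and $\beta_{ij}(a,t)$ is nonincreasing in $t$.

**Lemma 2.** *Let $w_{ij}(a,t)$ be the probability that a cell from $i$ to $j$ arrives in slot $a$ and is not transferred before slot $t$.*

*(a) We have $w_{ij}(a,t)\le\lambda_{ij}\beta_{ij}(a,t)$.*

*(b) For $L\ge0$, the expected number of cells from $i$ to $j$ that are transferred in a given period, at least $L$ slots after their arrival, is at most $\sum_{a=1}^q w_{ij}(a,a+L)$. In particular, the expected number of all transfers from $i$ to $j$ in a period is at most $q\lambda_{ij}$.*

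*Proof.* (a) Let $\sigma$ be $a$ plus the offset of the mark $(i,a)$. Let $B'$ be the event that, in every round of slots $a,\dots,t-1$, some cell of stamp larger than $\sigma$ is transferred through $i$ or $j$. By Lemma 1, $B'$ is independent of the destination of the mark $(i,a)$, and $w_{ij}(a,t)=\lambda_{ij}P(B')$. Cells of stamp larger than $\sigma$ arrive in slot $a$ or later, so $B'\subseteq B_{ij}(a,t)$.

(b) Let $d(a,t)$ be the probability that a cell from $i$ to $j$ arrives in slot $a$ and is transferred in slot $t$. Since $d(a+q,t+q)=d(a,t)$,
$$\sum_{t=1}^q\ \sum_{a\le t-L}d(a,t)=\sum_{a=1}^q\ \sum_{t\ge a+L}d(a,t)\le\sum_{a=1}^qw_{ij}(a,a+L).\qquad∎$$

The next lemma is our main tool for bounding backlogs.

**Lemma 3.** *Fix $i,j,t$, an integer $r\in\{1,\dots,q\}$, and $c\ge-\infty$. Let $\mathcal S$ be a set of slots in $[c,t-r]$, all congruent modulo $q$. Then*
$$\sum_{b\in\mathcal S}P\big(F_{ij}(c,b)\big)\,\beta_{ij}(b+r,t)\le1. \tag{4}$$
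*Consequently, if $\gamma_{ij}>0$, then for all $t\ge1$, all $a$, and all $L\ge1$,*
$$E[X_{ij}(t)]\le\frac{q\lambda_{ij}}{\gamma_{ij}},\qquad \beta_{ij}(a,a+L)\le\frac{q}{\gamma_{ij}L}. \tag{5}$$

*Proof.* We drop the subscripts. The event $F(c,b)$ depends on slots up to $b$, while $B(b+r,t)$ depends on later slots. Each term of (4) is therefore the probability of $F(c,b)\cap B(b+r,t)$.

These intersections are disjoint. Indeed, if $b<b'$ lie in $\mathcal S$, then $b+r\le b'\le t-1$. By (3), $F(c,b')$ implies $F(b+r,b')$, which excludes $B(b+r,t)$. This proves (4).

Now take $c=-\infty$ and let $b$ run over a residue class that attains $\gamma$. Each residue class $\mathcal R$ modulo $q$ is the class of $b+r$ for some $r$. Hence
$$\sum_{a\in\mathcal R,\ a\le t}\beta(a,t)\le1/\gamma. \tag{6}$$
Since $E[X_{ij}(t)]=\sum_{a=1}^tw_{ij}(a,t)$, the first bound in (5) follows from Lemma 2(a) by summing (6) over the $q$ classes.

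For the second bound, put $t=a+L$. For each integer $k$ with $0\le k\le L/q$, we have $\beta(a+kq,t)=\beta(a,t-kq)\ge\beta(a,t)$. There are more than $L/q$ such integers, so (6) gives the claim. ∎

## 3 Main Result

By Lemma 3, we need to show that an input and an output are often idle together. We will do this (i) for uniform traffic, (ii) for nonuniform traffic with small rates, and (iii) for arbitrary rates with speedup below 2. We then account for the output queues and compare with $J_{OQ}$.

For uniform traffic, it is enough that a matching leaves equally many inputs and outputs unused.

**Lemma 4.** *Under uniform traffic,*
$$\gamma_{ij}\ge\max\Big\{\Big(1-\frac\lambda s\Big)^2,\ \frac1N\Big(1-\frac\lambda s\Big)\Big\}.$$

*Proof.* In a given round, let $K$ be the number of unused inputs, which is also the number of unused outputs. By Lemma 2(b), the $p$ rounds of a period contain at most $qN\lambda$ transfers in expectation. Some round therefore has $E[K]\ge N(1-\lambda/s)$.

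In this round, exactly $K^2$ input-output pairs have both ports unused. The law of the system is invariant under permutations of the inputs and, separately, of the outputs. So each pair has both ports unused with probability $E[K^2]/N^2$. Finally, $E[K^2]\ge\max\{E[K]^2,E[K]\}$. ∎

**Theorem 5.** *With no speedup and uniform traffic, the youngest-first policy satisfies*
$$J\le\frac{N\lambda}{1-\lambda}\,\min\Big\{\frac1{1-\lambda},\,N\Big\}$$
*for every $N$ and every $\lambda<1$. In particular, the mean delay is at most $(1-\lambda)^{-2}$, and*
$$\frac{J}{J_{OQ}}\le\frac{2}{(1-\lambda)\big(2-(1+1/N)\lambda\big)}. \tag{7}$$

*Proof.* When $s=1$, a transferred cell leaves the switch in the same slot, so $Y_j(t)=0$. Apply (5) with $q=1$ and Lemma 4, and sum over $i$ and $j$. Dividing by (2) gives (7). ∎

| $\lambda$ | 0.3 | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| bound on $J/J_{OQ}$ | 1.69 | 2.68 | 5.15 | 8.38 | 18.3 |

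*Table 1. The bound (7), rounded up, for $N=128$ and no speedup.*

The bound on $J$ also holds when the $N^2$ pairs receive independent Bernoulli arrivals, as in [1]. One gives each pair its own mark in each slot, and the proofs of Lemmas 1–4 are unchanged.

Nonuniform traffic has no such symmetry. We use instead the fact that, when all rates are small, an input and an output are nearly independent over a bounded time. The proof uses a covariance identity from Chatterjee [3] and a count of monotone paths of the kind used by Nguyen and Onak [17].

**Lemma 6.** *Let $s=1$ and suppose that all rates are at most $\delta$. Let $f$ and $g$ be the indicators that input $i$ and output $j$, respectively, are not used in slot $n$ by any cell that arrived in slots $1,\dots,n$. Then $|\operatorname{Cov}(f,g)|\le\delta e^{7n}$.*

*Proof.* List the marks of slots $1,\dots,n$ as $\omega=(\omega_1,\dots,\omega_{Nn})$, and let $\omega'$ be an independent copy. Form $\omega^{(x)}$ from $\omega$ by taking coordinate $x$ from $\omega'$. Form $\omega^{[x]}$ by taking the first $x$ coordinates from $\omega'$. Then
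$$
\begin{aligned}
\operatorname{Cov}(f,g)&=\sum_xE\Big[f(\omega)\big(g(\omega^{[x-1]})-g(\omega^{[x]})\big)\Big]\\
&=\frac12\sum_xE\Big[\big(f(\omega)-f(\omega^{(x)})\big)\big(g(\omega^{[x-1]})-g(\omega^{[x]})\big)\Big].
\end{aligned}\tag{8}
$$
The first line is a telescoping sum, and the second follows by exchanging $\omega_x$ and $\omega'_x$.

Regard the cells of $\omega$ and $\omega'$ together as the edges of a multigraph on the ports. Call a walk *rising* if its stamps strictly increase, and allow the empty walk. Let $R(v)$ be the set of ports reached from $v$ by rising walks.

Suppose that two configurations built from these marks differ only in coordinate $x$, and that they disagree on whether port $v$ is used in slot $n$. Call a cell *affected* if it is present in only one of them, or if they treat it differently during slots $1,\dots,n$. Some cell at $v$ is affected. By Lemma 1, an affected cell present in both configurations shares a port with an affected cell of larger stamp. We thus obtain a chain of cells with increasing stamps, each sharing a port with the next, that starts at $v$ and ends with a cell of coordinate $x$.

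By induction along the chain, both ports of each of its cells are reached from $v$ by rising walks that use no larger stamp. In particular, the input of coordinate $x$ lies in $R(v)$. Each input has $n$ coordinates, so (8) gives
$$|\operatorname{Cov}(f,g)|\le\tfrac n2\,E\,|R(i)\cap R(j)|. \tag{9}$$

For $k\in R(i)\cap R(j)$, choose rising walks from $i$ and from $j$ to $k$. Stop the walk from $j$ just before it first uses a cell of the walk from $i$, if it ever does. It now ends at a port $u$ on the walk from $i$, and we cut that walk at $u$. This gives three rising walks with no cell in common: from $i$ to $u$, from $j$ to $u$, and from $u$ to $k$. It suffices to count such triples.

Fix their lengths $\ell_1,\ell_2,\ell_3$ and their sequences of ports. On a pair of rate $\lambda_e$, stamps have intensity $2\lambda_e$ on an interval of length $n$. Distinct cells come from distinct, independent marks. The expected number of triples with these sequences is therefore at most
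$$\prod_{m=1}^3\frac{(2n)^{\ell_m}}{\ell_m!}\ \prod_e\lambda_e ,$$
where $e$ runs over all steps of the three walks.

Now sum over the sequences of ports. The rates at any port sum to at most 1, so the third walk contributes at most 1. The first two walks join into a nonempty walk from $i$ to $j$. Its last step has a prescribed endpoint and contributes at most $\delta$, and each earlier step contributes at most 1. Summing over the lengths gives $E|R(i)\cap R(j)|\le\delta e^{6n}$, and (9) completes the proof. ∎

Lemma 6 applies only over a bounded time. This is enough, because (4) shows that few cells wait longer.

**Theorem 7.** *Let $s=1$, and suppose that $\lambda_{ij}\le\exp\big(-86/(1-\lambda)^4\big)$ for all $i,j$. Then the youngest-first policy satisfies*
$$E[X_{ij}(t)]\le\frac{2\lambda_{ij}}{(1-\lambda)^2}$$
*for all $i,j,t$. In particular, the mean delay is at most $2(1-\lambda)^{-2}$.*

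*Proof.* Put $\varepsilon=1-\lambda$ and $L=\lceil11/\varepsilon^4\rceil\le12/\varepsilon^4$. By Lemma 2(b), the indicators in Lemma 6 have means at least $\varepsilon$. For $n\le L$, their covariance is at most $e^{-2/\varepsilon^4}\le\varepsilon^2/4$ in absolute value. Hence, for every pair,
$$P\big(F_{ij}(1,n)\big)\ge\tfrac34\varepsilon^2\qquad(1\le n\le L).$$

Apply (4) with $c=r=1$, $t=L+1$ and $\mathcal S=\{1,\dots,L\}$. Every factor $\beta_{ij}(b+1,L+1)$ is at least $\beta_{ij}(1,1+L)$, so
$$\beta_{ij}(1,1+L)\le\frac4{3\varepsilon^2L}\le\frac{4\varepsilon^2}{33}$$
for every pair. By Lemma 2, the probability that $i$ or $j$ is used in slot $L$ by a cell that arrived before slot 1 is then at most $8\varepsilon^2/33<\varepsilon^2/4$. Therefore
$$\gamma_{ij}\ge P\big(F_{ij}(1,L)\big)-\varepsilon^2/4\ge\varepsilon^2/2,$$
and (5) gives the result. ∎

Some restriction on the rates is necessary. Take $N=3$, with $\lambda_{ii}=0$ and $\lambda_{ij}=\lambda/2$ for $i\ne j$. With probability $(\lambda/2)^2(1-\lambda/2)$, new cells from 1 to 2 and from 2 to 1 arrive and are both transferred at once. Input 3 must then be idle. There are three such disjoint events, so the mean number of transfers per slot is at most $3-\frac34\lambda^2(1-\lambda/2)$. At $\lambda=0.9$ this is less than the arrival rate $3\lambda$.

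For arbitrary rates we therefore allow speedup. The usual requirement $s\ge2$ allows for the possibility that input $i$ and output $j$ are never busy together. Under the youngest-first policy, new arrivals often make them busy together.

**Lemma 8.** *Let $s_0=\frac32+\frac1{2e}$. For arbitrary rates, $\gamma_{ij}\ge1-s_0/s$.*

*Proof.* In the first round of a slot, the new cells are considered first, and they are at distinct inputs. Each output with a new cell therefore receives the one with the largest stamp. Let $M$ be the event that both $i$ and $j$ are used by new cells in this round, and put $x=\lambda_{ij}$.

Suppose that input $i$ has a new cell for output $k$, with offset $u$. The cell is transferred unless another input has a new cell for $k$ with a larger offset. By the union bound, it is transferred with probability at least $u$, which averages to $1/2$. If $k=j$, its transfer implies $M$.

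If $k\ne j$, condition on $u$ and on this transfer. The other inputs remain independent, and each input $l\ne i$ has a new cell for $j$ with probability at least $\lambda_{lj}$. So $j$ is used with conditional probability at least $1-e^{-(\rho_j-x)}$. Altogether,
$$P(M)\ge\tfrac12x+\tfrac12(\alpha_i-x)\big(1-e^{-(\rho_j-x)}\big).$$

By Lemma 2(b), the expected number of rounds in a period in which $i$ or $j$ is used is at most
$$q\big(\alpha_i+\rho_j-P(M)\big)\le q\Big(\tfrac12\alpha_i+\rho_j+\tfrac12(\alpha_i-x)e^{-(\rho_j-x)}\Big).$$
The right side increases in $\alpha_i$ and $\rho_j$ on $[x,1]$. Setting both to 1 and using $ye^{-y}\le1/e$ bounds it by $qs_0$. In one of the $p$ rounds, both ports are thus unused with probability at least $1-qs_0/p$. ∎

With speedup, cells also wait at the outputs. To control this we need a stronger tail bound than (5).

**Lemma 9.** *Suppose that $\gamma_{ij}\ge\gamma>0$ for all pairs. There is a constant $C$, depending only on $q$ and $\gamma$, such that $\beta_{ij}(a,a+n)\le Cn^{-8}$ for all $i,j,a$ and all $n\ge1$.*

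*Proof.* Put $L=\lceil4q^2/\gamma^2\rceil$, and let $\mathcal R$ be a residue class that attains $\gamma_{ij}$. Let $K_u$ count the cells that arrive in slot $u$ at input $i$ or for output $j$ and are not transferred before slot $u+L$. Let $\chi_u$ be the indicator that $u+L\in\mathcal R$ and $F_{ij}(u+1,u+L)$ occurs. Put $\xi_u=K_u-\chi_u$.

Suppose that $B_{ij}(a,a+n)$ occurs and that $\chi_u=1$, where $a\le u<a+n-L$. In some round of slot $u+L$, no cell that arrived after slot $u$ uses $i$ or $j$. Since $F_{ij}(a,u+L)$ fails, one of these ports is used in that round by a cell that arrived in a slot $u'\in[a,u]$. This cell is counted by $K_{u'}$, and different values of $u$ give different cells. Hence
$$B_{ij}(a,a+n)\subseteq\Big\{\sum_{u=a}^{a+n-L-1}\xi_u\ge0\Big\}. \tag{10}$$

By Lemma 2(a) and (5), $E[K_u]\le2q/(\gamma L)\le\gamma/(2q)$. By (3), $E[\chi_u]\ge\gamma$ when $u+L\in\mathcal R$. The means of any $q$ consecutive $\xi_u$ therefore sum to at most $-\gamma/2$. Once $n$ is large in terms of $q$ and $\gamma$, the sum in (10) has mean at most $-\gamma n/(4q)$.

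The variable $\xi_u$ depends only on slots $u,\dots,u+L$, so the sum splits into $L+1$ sums of independent variables. Also $|\xi_u|\le1+A_j(u)$ and $E[e^{A_j(u)}]\le e^{e-1}$, so the sixteenth moments of the $\xi_u$ are bounded by an absolute constant. A centered sum of at most $n$ such independent variables has sixteenth moment $O(n^8)$: on expanding, only terms with at most eight distinct indices survive. By Minkowski's inequality, the sum in (10) has sixteenth central moment $O(n^8)$, with a constant depending on $L$. Markov's inequality gives the result for large $n$, and enlarging $C$ covers the remaining $n$. ∎

We can now compare with output queueing. The proof uses the quadratic function that Cogill and Lall [5] apply to the total backlog for an output. As in the drift method of [7], the excess backlog is expressed through the slots in which that output emits nothing.

**Theorem 10.** *Let $s$ be rational. Suppose either that $s>1$ and the traffic is uniform, or that $s>\frac32+\frac1{2e}$ and the rates are arbitrary. There is a constant $C(s)$, independent of $N$, $\lambda$ and the rates, such that the youngest-first policy satisfies*
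$$J\le J_{OQ}+C(s)\sum_j\rho_j .$$
*In particular, under uniform traffic with $N\ge2$,*
$$\frac{J}{J_{OQ}}\le1+4C(s)(1-\lambda).$$

*Proof.* By Lemma 4 or Lemma 8, all $\gamma_{ij}$ are bounded below by a positive number depending only on $s$. Thus Lemma 9 applies. The constants $C_1,C_2,C_3$ below depend only on $s$.

Fix an output $j$ and drop its subscript. Let $Z(t)=\sum_iX_{ij}(t)+Y_j(t)$, and let $I(t)$ be the indicator that output $j$ emits no cell in slot $t$. Then
$$Z(t+1)=Z(t)-1+I(t)+A(t+1),$$
where $A(t+1)$ is independent of $(Z(t),I(t))$. For
$$h(z)=\frac{z^2+(1-2\rho)z}{2(1-\rho)},$$
expanding the square gives
$$E\big[h(Z(t+1))-h(Z(t))\big]=\frac{E[A^2]+\rho-2\rho^2}{2(1-\rho)}-E[Z(t)]+\frac{E[Z(t)I(t)]}{1-\rho}.$$
The first term on the right is the $j$th term of (1). Since $h\ge0$ on the nonnegative integers, averaging over $t$ shows that it suffices to prove
$$\limsup_{t\to\infty}E[Z(t)I(t)]\le C(s)\,\rho(1-\rho). \tag{11}$$

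Let $V(u)$ be the backlog for $j$ at the end of slot $u$ in an output queued switch. Thus $V(0)=0$ and $V(u)=(V(u-1)+A(u)-1)^+$. By induction, our switch holds at least $V(u)$ cells for $j$ at that moment.

Suppose that $I(t)=1$ and $Z(t)>0$. Then the output queue is empty in slot $t$. Also $A(t)=0$, since otherwise a new cell would reach $j$ in the first round. All $Z(t)$ cells are therefore at the inputs and arrived before slot $t$.

Let $t-n$ be the earliest of their arrival slots. Every cell for $j$ that arrived before slot $t-n$ has left by the end of slot $t-1$, so $V(t-n-1)\le n$. Moreover, $Z(t)$ is at most $S_n=A(t-n)+\dots+A(t-1)$. Let $H_n$ be the event that some cell for $j$ arrives in slot $t-n$ and is not transferred before slot $t$. We have shown that
$$Z(t)I(t)\le\sum_{n=1}^{t-1}\mathbf 1\{V(t-n-1)\le n\}\cdot S_n\mathbf 1_{H_n}\cdot\mathbf 1\{A(t)=0\}. \tag{12}$$
In each term, the three factors depend respectively on the slots before $t-n$, the slots $t-n,\dots,t-1$, and slot $t$. They are therefore independent.

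For the middle factor, Lemmas 2(a) and 9 give $P(H_n)\le C_1\rho n^{-8}$. Also $E[S_n^2]\le n^2E[A^2]\le2\rho n^2$. By the Cauchy–Schwarz inequality,
$$E[S_n\mathbf 1_{H_n}]\le C_2\,\rho\,n^{-3}.$$

For the first factor, $V(u)$ converges in distribution to the supremum $V_\infty$ of a random walk that starts at 0 and has steps distributed as $A-1$. The strong Markov property at the first visit to $m$ gives $P(V_\infty=m)\le P(V_\infty=0)$. Put $\pi=P(A=0)$. The stationary output queue is idle with probability $1-\rho$, so $\pi P(V_\infty=0)=1-\rho$. Hence
$$P(V_\infty\le n)\le(n+1)(1-\rho)/\pi .$$

The last factor has mean $\pi$. Taking expectations in (12) and using dominated convergence, we obtain
$$\limsup_{t\to\infty}E[Z(t)I(t)]\le C_2\,\rho(1-\rho)\sum_{n\ge1}\frac{n+1}{n^3}=C_3\,\rho(1-\rho).$$
This is (11), and summing over the outputs proves the first claim. The ratio bound follows because (2) gives $J_{OQ}\ge N\lambda/(4(1-\lambda))$ for $N\ge2$. ∎

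## 4 Conclusions

Under independent Bernoulli arrivals, a greedy maximal matching can do with little or no speedup if it takes the youngest cells first. With uniform traffic, its mean delay is bounded independently of the switch size at every load, with no speedup. Any rational speedup above 1 then brings it within an additive constant of output queueing. With arbitrary rates, speedup $1.7$ is enough for the same additive guarantee.

Several questions remain open. Without speedup, we have not shown that the ratio to output queueing is bounded uniformly in both $N$ and $\lambda$. That would require replacing $(1-\lambda)^{-2}$ in Theorem 5 by $O((1-\lambda)^{-1})$. The threshold in Theorem 7 is so small that the theorem is of asymptotic interest only. We also do not know the least speedup that the policy needs under arbitrary rates.
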